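\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2.3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\bs}{\bar\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\frsb}{f_{\mathrm{RSB}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Locality of the free energy of the Gaussian spin glass]{Locality of the free energy of the Gaussian Ising spin glass on cubic and even-degree regular graphs of large girth}
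\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the Ising spin glass with independent centered Gaussian couplings and no external field on $d$--regular graphs, where $d=3$ or $d\ge4$ is even. We prove that, at every temperature, the free energy converges along \emph{every} locally tree-like sequence of graphs, and that the limit is given by the full replica symmetry breaking (full--RSB) formula. The ground state energy also has a universal limit. The graphs need not be random or expanding. We first construct, from a delayed cavity equation, local algorithms that attain the full--RSB value. We then use Gaussian convexity and a stochastic control representation to turn these algorithms into an upper bound that is valid on any locally tree-like graph.
\end{abstract}
\maketitle

\section{Introduction}
A finite piece of a regular tree is dominated by its boundary. For this reason M\'ezard and Parisi \cite{MP} defined the Bethe lattice spin glass on a random regular graph, and proposed a replica symmetry breaking (RSB) formula for its free energy. Concetti \cite{Con18,Con} gave the formula a full--RSB form on Wiener space, studied the nonlinear expectation on which it is built, and conjectured that it is exact.

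The formula refers only to the tree. Frustration, on the other hand, comes entirely from the cycles, and in the spin glass phase there is no decay of correlations that would let us ignore the long ones. It is therefore natural to ask whether the formula describes the Bethe lattice, or only one particular way of closing it up. We answer this question for Gaussian couplings, when the degree is three or even.

Let $G=(V,E)$ be a $d$--regular multigraph with $N$ vertices. For $\sigma\in\{-1,1\}^V$, let $\bs=(\sigma_i\sigma_j)_{ij\in E}$. With $g$ a standard Gaussian vector in $\R^E$, the free energy is
\begin{equation}
f_G(\beta):=\frac1N\,\E\log\sum_\sigma e^{\beta\ip g\bs}.
\end{equation}
A sequence $(G_n)$ is \emph{locally tree-like} if, for every $R$, the fraction of vertices whose ball of radius $R$ contains a cycle tends to zero. We write $H_N$ for the random $d$--regular multigraph of the configuration model.

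We recall the RSB formula. Given a filtration $(\F_t)_{t=0}^M$ and exponents $0=x_0<x_1\le\dots\le x_M\le x_{M+1}=1$, the \emph{RSB expectation} of an $\F_M$--measurable variable $\Psi$ is defined by
\begin{equation}\label{eq:Phi}
\Phi_M:=\Psi,\qquad \Phi_{t-1}:=\frac1{x_t}\log\E\big[e^{x_t\Phi_t}\,\big|\,\F_{t-1}\big],\qquad \Phi(\Psi):=\E\Phi_0 .
\end{equation}
A \emph{message} $\zeta$ is a filtered standard probability space with an $\F_M$--measurable magnetization $m\in[-1,1]$. Take independent copies $m_1,\dots,m_d$ and independent $\F_0$--measurable couplings $J,J^1,\dots,J^d$ of law $\mathcal N(0,\beta^2)$. Set
\begin{equation}\label{eq:psi}
\psi^{(e)}:=\log(\cosh J+m_1m_2\sinh J),\qquad
\psi^{(v)}:=\log\sum_{\sigma=\pm1}e^{y\sigma}\prod_{i=1}^d(\cosh J^i+\sigma m_i\sinh J^i),
\end{equation}
with $y=0$ for the moment, and define
\begin{equation}\label{eq:P}
\cP(\zeta):=\Phi(\psi^{(v)})-\frac d2\,\Phi(\psi^{(e)}),\qquad \frsb(\beta):=\inf_{M,x,\zeta}\cP(\zeta).
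\end{equation}
The representation and continuity results of \cite{Con}, applied for fixed couplings, show that $\frsb$ is also the infimum of the Wiener space functional of that paper, taken with Gaussian couplings and normalized per vertex. Our main result is the following.

\begin{theorem}\label{th:main}
Let $d=3$ or let $d\ge4$ be even. For every $\beta\ge0$ and every locally tree-like sequence $(G_n)$ of $d$--regular graphs,
\[
\lim_{n\to\infty}f_{G_n}(\beta)=\frsb(\beta).
\]
\end{theorem}

\begin{corollary}\label{cor:gs}
For the same degrees, $e_d:=\lim_{\beta\to\infty}\frsb(\beta)/\beta$ exists. For every $\eta>0$, every $d$--regular graph of sufficiently large girth satisfies
$\big|N^{-1}\E\max_\sigma\ip g\bs-e_d\big|\le\eta$.
\end{corollary}

Thus random regular graphs, bipartite Ramanujan graphs of large girth, and graphs of large girth with no expansion all have the same limiting free energy. For random regular graphs this is the variational principle conjectured in \cite{Con18,Con}, for the stated degrees and with Gaussian couplings in place of $\pm1$ couplings. We do not treat $\pm1$ couplings, external fields, or odd degrees $d\ge5$.

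The RSB upper bound for random graphs is due to Franz and Leone \cite{FL}, Panchenko and Talagrand \cite{PT}, and Lelarge and Oulamara \cite{LO}. Coja-Oghlan and Perkins \cite{COP} found a variational formula on random regular graphs with a larger class of order parameters. The M\'ezard--Parisi formula itself was recently proved for models with Poisson degrees \cite{OAI,Pan}. All these arguments add or rewire random edges, so they give neither inequality on a prescribed graph. For prescribed locally tree-like graphs, the free energy is known for the ferromagnet \cite{DM} and for spin glasses at high temperature (see \cite{MR}). At low temperature, convergence to the Parisi value is known when the degree tends to infinity; see Marinari, Mourrat and Parisi \cite{MMP} and the references there. We know of no earlier result of this kind in the spin glass phase at a fixed degree $d\geq 3$.

The proof uses a small perturbation of the model. Fix $\kappa\in(0,1]$ and an integer $K\ge1$, and put $q_k:=k/(K+1)$ and $b:=\sqrt{\kappa/K}$. For $z=(z_0,\dots,z_K)$ with $z_k\in\R^E$, let $J^{(k)}(z):=\beta z_0+b(z_1+\dots+z_k)$. Define
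\begin{equation}\label{eq:U}
U_K(J):=\log\sum_\sigma e^{\ip J\bs},\qquad U_{k-1}(J):=\frac1{q_k}\log\E e^{q_kU_k(J+bg)},\qquad f_G^{\kappa,K}(\beta):=\frac1N\E U_0(\beta g).
\end{equation}
Let $\gamma$ denote the standard Gaussian measure in any dimension. A \emph{strategy} on $G$ consists of a filtration $\G_0\subset\dots\subset\G_K$, an adapted square integrable $z$ with $z_0\sim\gamma$, and a random configuration $\sigma$. Its \emph{energy} is $\E\ip{J^{(K)}}\bs$, its \emph{entropy} is the Shannon entropy $\mathsf H(\sigma|\G_K)$, and its $k$th \emph{cost} is $\E\KL(\mathrm{Law}(z_k|\G_{k-1})\,\|\,\gamma)$. The Gibbs variational principle gives
\begin{equation}\label{eq:control}
Nf_G^{\kappa,K}=\max\Big\{\text{energy}+\text{entropy}-\sum_{k=1}^K\text{cost}_k/q_k\Big\}.
\end{equation}

Attach independent identically distributed labels to the vertices and edges. A \emph{rule} assigns a vector to each edge whose neighborhood of a fixed radius is a tree, as an isomorphism invariant function of the labels in that neighborhood. A \emph{local strategy} with parameters $(e,s,c_1,\dots,c_K)$ is a choice of a strategy on every $d$--regular multigraph with two properties. First, $z$, $\bs$ and $\xi_k:=\E[\bs|\G_k]$ are given by fixed rules, and have uniformly bounded second moments on all edges. Second, along locally tree-like sequences, the energy is $Ne+o(N)$, the entropy is at least $Ns-o(N)$, and the $k$th cost is at most $Nc_k+o(N)$. Its \emph{value} is $e+s-\sum_kc_k/q_k$. Let $v^{\kappa,K}(\beta)$ be the supremum of these values.

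\begin{theorem}\label{th:alg}
Let $d=3$ or let $d\ge4$ be even. For all $\beta,\kappa,K$,
\[
v^{\kappa,K}(\beta)=\lim_{N\to\infty}\E f^{\kappa,K}_{H_N}(\beta)\ge\frsb(\beta)-d\kappa/4 .
\]
\end{theorem}

This yields the lower bound in Theorem~\ref{th:main}. The next theorem, which holds for all degrees, yields the upper bound. It says that once local strategies are optimal on the random graph, no other graph can behave differently.

\begin{theorem}\label{th:transfer}
Let $d\ge3$, and suppose that $\E f^{\kappa,K}_{H_N}(\beta)\to v^{\kappa,K}(\beta)$. Then every locally tree-like sequence $(G_n)$ of $d$--regular graphs satisfies
\[
\limsup_{n,N\to\infty}\big|\partial_\beta f^{\kappa,K}_{G_n}(\beta)-\E\,\partial_\beta f^{\kappa,K}_{H_N}(\beta)\big|\le CK^{-1/4},
\]
where $C$ depends only on $d$ and on an upper bound for $\beta$.
\end{theorem}

The algorithms of Theorem~\ref{th:alg} are fixed-degree analogues of the incremental algorithms of Montanari \cite{Mon} and of El Alaoui, Montanari and Sellke \cite{EMS}. Such algorithms require the hierarchy of states to have no gap, which Lopatto \cite{Lop} proved for the Sherrington--Kirkpatrick model. We obtain the corresponding property from reflection positivity, across an edge and across a vertex split into two equal halves. This is the only place where the degree matters. A related convexity property of centered Ising spins in fully connected models appears in \cite{CIM}.

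For Theorem~\ref{th:transfer} we look at the couplings in the gauge where a Gibbs sample has all spins equal to $+1$. Their law has the form $2^Ne^{-W}\gamma$ with $W$ convex. This log-concavity is also central in \cite{MMP}, which credits earlier work for it and uses it to prove concentration. We use it differently. A local strategy provides affine minorants of $W$ on every graph. We show that these minorants alone account for the normalization $\int e^{-W}d\gamma=2^{-N}$, and strong convexity then determines the law.

The paper is organized as follows. Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:prop} collects properties of the RSB expectation. In Section~\ref{sec:cav} we construct a solution of a delayed cavity equation, and in Section~\ref{sec:alg} we use it to prove Theorem~\ref{th:alg}. Section~\ref{sec:gauge} studies the gauge-fixed measure on the random graph. Theorem~\ref{th:transfer} is proved in Section~\ref{sec:transfer} and Theorem~\ref{th:main} in Section~\ref{sec:main}.

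\section{Main notation and definitions}\label{sec:not}
The \emph{tilt} by $\Psi$ is the probability $Q$ whose density is
\begin{equation}\label{eq:DDE}
\cE:=\exp\sum_{t=1}^Mx_t(\Phi_t-\Phi_{t-1})=\exp\Big(x_M\Psi-\sum_{t<M}(x_{t+1}-x_t)\Phi_t\Big).
\end{equation}
This is the discrete form of the Dol\'eans-Dade exponential of \cite{Con}. We call the untilted law the \emph{reference} law. Let $\KL_t$ be the mean relative entropy of the $t$th transition of $Q$ with respect to the reference transition, and let $\Phi^Q$ be the RSB expectation under $Q$. Backward induction gives
\begin{equation}\label{eq:basic}
\Phi(\Psi)=\E_Q\Psi-\sum_t\KL_t/x_t,\qquad \Phi_t(\Psi+\Psi')=\Phi_t(\Psi)+\Phi^Q_t(\Psi').
\end{equation}
In particular tilts compose, and Jensen's inequality gives
\begin{equation}\label{eq:sandwich}
\E_Q\Psi'\le\Phi(\Psi+\Psi')-\Phi(\Psi)\le\log\E_Qe^{\Psi'} .
\end{equation}

From now on each coupling is a process $(J_t)$ with $J_0\sim\mathcal N(0,\beta^2)$ and independent increments $\mathcal N(0,b_t^2)$. The field $(y_t)$ starts at $0$ and has independent increments $\mathcal N(0,l_t^2)$. We call these processes the \emph{noises}, and write $\kappa=\sum b_t^2$ and $L=\sum l_t^2$. The functions \eqref{eq:psi} are evaluated at their terminal values.

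The \emph{state} of a message is defined by $Y_M:=m$ and $Y_t:=\mathrm{Law}(Y_{t+1}|\F_t)$. The law of $Y_0$ is the usual M\'ezard--Parisi order parameter, and we call it the \emph{law} of the message. Such laws form a compact convex set for the iterated weak topology. A mixture of laws is realized by choosing the component at time $0$. A \emph{retiming} replaces $\F_t$ by $\F_{\varphi(t)}$, where $\varphi$ is nondecreasing, $\varphi(M)=M$, and $\F_{-1}$ is trivial.

The \emph{edge law} of two independent messages is the tilt by $\psi^{(e)}$. The \emph{star law} of $d$ independent messages, called its \emph{legs}, is the tilt by $\psi^{(v)}$. Given any number of legs, put $Z_\sigma:=e^{y\sigma}\prod_i(\cosh J^i+\sigma m_i\sinh J^i)$. Their \emph{cavity message} is the product of the legs and the noises, tilted by $\log(Z_++Z_-)$, with magnetization $(Z_+-Z_-)/(Z_++Z_-)$. For $d-1$ copies of $\zeta$ we denote it by $T\zeta$. By \eqref{eq:basic}, a star law is the edge law of any one leg and the cavity message of the others. By backward induction, $\Phi_t$ and the state of the cavity message are continuous functions of the current states and noises. Hence $T$ acts continuously on laws, and so do retimings.

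For edges and stars, $\Phi_t$ is $1$--Lipschitz in each noise value, and $|\Phi_t|\le C+\sum_i|J^i_t|+|y_t|$. So all moments of $\cE$ and $1/\cE$ are bounded uniformly in $M$ and in the messages. For an edge the bounds do not depend on $L$. The Gaussian Poincar\'e inequality also gives:
\begin{equation}\label{eq:noise}
\text{averaging $\cE$ over noise increments of total variance $v$ changes it by $O(\sqrt v)$ in $L^2$.}
\end{equation}

We write $I(\,\cdot\,;\cdot\,|\,\cdot\,)$ for conditional mutual information under the tilted law, and we set $\Ent(\G):=\E[\cE_\G\log\cE_\G]$, where $\cE_\G:=\E[\cE|\G]$. Since the reference law is a product, every information below is a signed sum of such entropies. If a message enters only through the $\sigma$--algebras $\F_t$, these entropies depend only on its law, and are affine in that law.

\section{Properties of the RSB expectation}\label{sec:prop}
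The first lemma extends the continuity in the Parisi parameter proved in \cite{Con} to separate time changes of the independent factors.

\begin{lemma}\label{lem:retime}
Suppose that each message and each noise is retimed by its own map $\varphi$.
\begin{enumerate}
\item If always $\varphi(t)\le t$, then $\Phi(\Psi)$ does not decrease.
\item Let $x_t=x(t/M)$ for a fixed continuous function $x$. If always $|\varphi(t)-t|\le sM$, then the density of an edge or star law changes in $L^2$ by a quantity that tends to $0$ with $s$, uniformly in $M$ and in the messages.
\end{enumerate}
\end{lemma}
\begin{proof}
Replace $\F_t$ by $\F_{\varphi(t)}$ for $t=0,1,\dots$ in turn. Each replacement splits level $t$ into two levels of exponent $x_t$ and raises the second exponent to $x_{t+1}$. By Jensen's inequality this increases $\Phi$, which proves (1).

By (1), both the original and the retimed value lie between those obtained by advancing, or delaying, all factors by $\lfloor sM\rfloor$. These two operations amount to keeping the filtration and changing the exponents by a uniformly small amount. If $\Psi$ is bounded, the derivative of $\Phi$ in $x_t$ is $\KL_t/x_t^2\le C\,\E\operatorname{Var}(\Phi_t|\F_{t-1})$. The sum of these variances is bounded, because $\Phi_t$ is a bounded supermartingale. By \eqref{eq:sandwich} and the moment bounds we may truncate $\Psi$. So the change of $\Phi(\Psi+h)$ tends to $0$ uniformly over $|h|\le1$. By \eqref{eq:sandwich} again, $\Phi(\Psi+uh)-\Phi(\Psi)=u\,\E_Qh+O(u^2)$. Hence the two tilts are close in total variation, and the moment bounds give (2).
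\end{proof}

Move the increments of a coupling to level $0$, or to a level of exponent $1$. Part (1) and convexity then show that they increase $\Phi$ by an amount in $[0,\kappa/2]$. In particular
\begin{equation}\label{eq:kappa}
0\le f_G^{\kappa,K}-f_G\le d\kappa/4 .
\end{equation}

The next lemma lets us perturb sums of arbitrarily many informations. Its proof is the argument of Alicki, Fannes and Winter \cite{Win}.

\begin{lemma}\label{lem:cont}
For a chain $\G_0\subset\dots\subset\G_n$ and a set $S$ of indices, let $h(\cE):=\sum_{j\in S}(\Ent(\G_j)-\Ent(\G_{j-1}))$. On densities with $\|\cE\|_2\le C$, the function $h$ has a modulus of continuity in $L^1$ that depends only on $C$.
\end{lemma}
\begin{proof}
Each summand is nonnegative and convex in $\cE$, and so is $\Ent(\G_0)$. Their total $\Ent(\G_n)$ is affine on a mixture with weights $(p,1-p)$ up to the binary entropy of $p$. The same therefore holds for $h$. Write $\cE-\cE'=\eta(\cE_+-\cE_-)$, where $\eta$ is the total variation distance and $\cE_\pm$ are densities. Apply the last fact to both sides of $(\cE+\eta\cE_-)/(1+\eta)=(\cE'+\eta\cE_+)/(1+\eta)$, and use $0\le h(\cE_\pm)\le\log(C^2/\eta^2)$.
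\end{proof}

We call a family of kernels $k(j)$, $j\in\R$, \emph{positive} if $k(j)+k(-j)$ and $k(j)-k(-j)$ are positive semidefinite for $j\ge0$. Positive families are closed under sums, products and pointwise limits. They are also closed under convolution in $j$ with a centered Gaussian density $p$, because $p(u-j)\ge p(u+j)$ for $u,j\ge0$. It follows by backward induction that $\E\prod_tk_t(J_t)$ is positive semidefinite when all $k_t$ are positive.

\begin{lemma}\label{lem:pos}
Let $\Psi=\log(\cosh J_M-\rho\sinh J_M)$. Suppose either that $\rho=mm'$ for two independent messages, and regard $\Phi_t$ as a kernel in their states, or that $\rho$ is a random positive semidefinite matrix with entries in $[-1,1]$, independent of $J$. Then
\[
e^{x_{t+1}\Phi_t}=c_t(J_t)\big(1-\Lambda_t(J_t)\big),
\]
where $\Lambda_t$ is positive, $|\Lambda_t|<1$, and the even function $c_t$ is the value of the left side for $\rho=0$. The same holds, with $c_t=1$, for $\Psi=\log(1-mm')$ and $|m|,|m'|<1$.
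\end{lemma}
\begin{proof}
For $t=M$ take $\Lambda_M=\rho\tanh J_M$. In general $\Lambda_t<1$, and positivity with the Cauchy--Schwarz inequality gives $|\Lambda_t|<1$. For $a=x_t/x_{t+1}\in(0,1]$, the power series of $1-(1-\Lambda)^a$ has nonnegative coefficients. Multiplication by $c_t^a$, conditional expectation, and division by $c_{t-1}$ all preserve positivity. This gives the statement for $t-1$.
\end{proof}

Fix times $t_1<t_2$. A \emph{marked message} $\alpha$ is a message with two $\sigma$--algebras $\F_{t_1}\subset\fa\subset\fb\subset\F_{t_2}$. Under the edge law of two marked messages, set
\begin{equation}
\cC(\alpha,\alpha'):=I(\fb;\fb'\,|\,\fa,\fa',J_{\le t_1}).
\end{equation}
This quantity is symmetric, nonnegative and uniformly bounded.

\begin{lemma}[Reflection positivity]\label{lem:RP}
If $x_t$ is constant for $t_1<t\le t_2$, then $\cC$ is a positive semidefinite kernel on marked messages. The same holds for cavity messages joined through $\log(1+mm')$ in place of $\psi^{(e)}$, provided that their marks are invariant under reversing the signs of all their noises.
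\end{lemma}
\begin{proof}
After reversing $J$, or the noises of the second cavity message, we are in the setting of Lemma~\ref{lem:pos}. If $x$ is the constant exponent, the density up to time $t_2$ is
\[
e^{x\Phi_{t_2}}\prod_{t\le t_1}\big(c_t(1-\Lambda_t)\big)^{-(1-x_t/x_{t+1})}.
\]
Each factor of the product is positive. Conditioning on one mark of each message and on $J_{\le t_1}$ gives $w\,(1-\Lambda)$. Here $w$ is a product of positive families that depends only on the past up to $t_1$, and $\Lambda$ is a positive family evaluated at the two conditional laws of the states at time $t_2$. Now $\cC$ is the alternating sum of the four corresponding entropies, and the terms that are linear in $1-\Lambda$ cancel. Therefore
\[
\cC(\alpha,\alpha')=\E\Big[w\big(\phi(\Lambda_{\fb\fb'})-\phi(\Lambda_{\fa\fb'})-\phi(\Lambda_{\fb\fa'})+\phi(\Lambda_{\fa\fa'})\big)\Big],
\]
where $\phi(u)=(1-u)\log(1-u)+u=\sum_{n\ge2}u^n/(n(n-1))$. A double difference of a positive family is positive. Integrating over $J$ and over the two independent messages proves the claim.
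\end{proof}

We need the bound of \cite{FL,LO} in the presence of the noises.

\begin{lemma}\label{lem:FL}
For every message $\zeta$,
$\ \limsup_NN^{-1}\E\,\Phi\big(\log\sum_\sigma e^{\ip{J_M}\bs+\ip{y_M}\sigma}\big)\le\cP(\zeta)$ on $H_N$.
\end{lemma}
\begin{proof}
We follow the interpolation of \cite{LO}. Consider uniformly random systems with given numbers of edges, of free half-edges, and of half-edges carrying an independent leg $\zeta$. Adding an edge between $i$ and $j$ changes $\Phi$ by $\Phi^Q(\log(\cosh J_M+\langle\sigma_i\sigma_j\rangle\sinh J_M))$, where $\langle\cdot\rangle$ is the Gibbs average. By Lemma~\ref{lem:pos} with $t=0$, this is a constant minus a positive semidefinite kernel in $(i,j)$. We may include among the indices many isolated spins whose magnetizations are independent copies of $\zeta$. Let $\Delta_{\rm edge}$ and $\Delta_{\rm leg}$ be the mean increments for adding an edge or a leg at random free half-edges. If there are $n$ free half-edges, we obtain
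\[
\tfrac12\Delta_{\rm edge}-\Delta_{\rm leg}\le-\tfrac12\Phi(\psi^{(e)})+O(1/n).
\]
Start with no edges and $\lceil N^{2/3}\rceil$ free half-edges, so that the value is $N\Phi(\psi^{(v)})+o(N)$. At each step remove one leg and then, with probability $1/2$, add one edge. The number of free half-edges is a simple random walk, which stays of order $N^{2/3}$ with probability tending to one. After $dN-o(N)$ steps no leg remains, and the system differs from $H_N$ by $o(N)$ edges. Summing the displayed inequality completes the proof.
\end{proof}

Finally, two messages can interact simultaneously only at a bounded number of steps.

\begin{lemma}\label{lem:atomic}
Under the edge law of messages with filtrations $(\F_t)$ and $(\F'_t)$, let $I_t:=I(\F_t;\F'_t\,|\,\F_{t-1},\F'_{t-1},J_{<t})$. For every $\eta>0$ there is a set $S$ of times, of size at most $C(\eta,\beta,\kappa)$, such that $\sum_{t\notin S}I_t\le\eta$.
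\end{lemma}
\begin{proof}
Fix the path $J$. By Lemma~\ref{lem:pos}, $\Phi_t$ is a constant plus a signed sum of two positive semidefinite kernels with diagonals at most $C(1+|J_t|)$. By \eqref{eq:DDE}, the kernel $\log\cE$ has supremum norm and trace norm at most $C(1+\max_t|J_t|)$. Discarding its small singular values gives an $L^2$ approximation of bounded rank with bounded factors. Finitely many paths $J$ suffice, since $J$ is tight and $\log\cE$ is Lipschitz in $J$ for the supremum norm. After rounding the factors, we have approximated $\cE$ in $L^2$ by a density that is bounded above and below and is constant on the products of cells of three finite partitions, one for each message and one for $J$. All bounds depend only on the accuracy. By Lemma~\ref{lem:cont}, it suffices to treat this density.

Let $u_t$ and $u_t'$ be the sums, over the cells of each message, of the mean squared increments of their conditional probabilities. Then $\sum u_t\le1$ and $\sum u'_t\le1$. The conditional density of the two increments at time $t$ has the form $1+a+a'+a''$, with marginals $1+a$ and $1+a'$. Bounding relative entropy by $\chi^2$ divergence and using independence under the reference law, we get $I_t\le C\,\E(a''-aa')^2\le C'u_tu_t'$. Take $S=\{t:u_t>\eta/(2C')\}$.
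\end{proof}

\section{Existence of a solution of the delayed cavity equation}\label{sec:cav}
In this section and the next, $d=3$ or $d$ is even. Fix a continuous nondecreasing function $x$ on $[0,1]$ with the following properties: it vanishes only at $0$, it equals $1$ on $[1/2,1]$, it equals $q_k$ on an interval $\Delta_k$ for each $1\le k\le K$, and its intervals of constancy are dense. Concatenating Cantor functions gives an example. Let $x_t:=x(t/M)$ and $M':=\lfloor3M/4\rfloor$. The variances $b_t^2$ spread the amount $\kappa/K$ evenly over the times with $t/M\in\Delta_k$, for each $k$. The variances $l_t^2$ spread $L$ evenly over $t/M\in(1/2,2/3]$. With these choices Lemma~\ref{lem:FL} reads
\begin{equation}\label{eq:upper}
\limsup_N\E f^{\kappa,K}_{H_N}\le\cP(\zeta)-L/2 .
\end{equation}

Let $D$ be the retiming with $\varphi(t)=t-1$ for $t<M$. Let $\theta_s$ be the retiming with $\varphi(t)=((t+s)\vee0)\wedge M$ for $t<M$. Given $\eps\in(0,1/2)$, Schauder's theorem provides a law $\zeta$ such that
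\begin{equation}\label{eq:cav}
\zeta=(1-\eps)\,DT\zeta+\eps\,\bar\zeta,\qquad \bar\zeta:=\frac1{2M+1}\sum_{|s|\le M}\theta_s\zeta .
\end{equation}
The delay makes the equation causal. The shifted copies probe every possible instability at every time, and will force the solution to be stable.

Let $\Pi$ be the edge law of two copies of $\zeta$, with states $A$ and $B$, and let $I_t$ be as in Lemma~\ref{lem:atomic} for this law. Let $\nu$ be the star law, with leg states $B^1,\dots,B^d$. Let $\Theta_t$ be the mean relative entropy of the law of $(B_t^1,\dots,B_t^d)$, given the past of the star, with respect to the product of its marginals.

\begin{proposition}\label{prop:defect}
For any choice of solutions of \eqref{eq:cav}, $\ \limsup_{M\to\infty}\sum_{t\le M'}(I_t+\Theta_t)\le C\eps$, where $C$ depends only on $d,\beta,\kappa$.
\end{proposition}

We keep $\eps$ and $L$ fixed, and $o(1)$ refers to $M\to\infty$. Let $h_t$ be the squared $L^2$ norm of the $t$th martingale increment of the star density, when the first leg is revealed in time and everything else is known. Then $\sum h_t\le C$. Pass to a subsequence along which $\sum_t(I_t+\Theta_t)\delta_{t/M}$ and $\sum_th_t\delta_{t/M}$ converge weakly.

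Fix $r\in(0,3/4]$. Choose a window $\mathcal W=(t_-,t_+]$ with $t_\pm/M\to r$ so slowly that it carries the whole atom at $r$ of both limits. In particular
\begin{equation}\label{eq:window}
\lim_{s\to0}\limsup_{M\to\infty}\sum_{t\notin\mathcal W,\ |t/M-r|\le s}h_t=0 .
\end{equation}
For $0\le k\le d-2$, set
\[
\mathsf e:=I_\Pi(A_{\mathcal W};B_{\mathcal W}\,|\,\F_{t_-}),\qquad
w_k:=I_\nu(B^1_{\mathcal W};B^2_{\mathcal W}\,|\,\F_{t_-},B^3_{\mathcal W},\dots,B^{k+2}_{\mathcal W}),\qquad\lambda:=(1-\eps)(d-1).
\]
The next lemma says that the solution is stable just before and just after the window.

\begin{lemma}\label{lem:stable}
We have $\lambda w_0\le\mathsf e+o(1)$ and $\lambda w_{d-2}\le\mathsf e+o(1)$.
\end{lemma}
\begin{proof}
Fix a small $s>0$ and an interval $\Delta\subset(r-s,r)$ on which $x$ is constant. We will take $t_1/M$ in the first quarter of $\Delta$ and $t_2/M$ in the last quarter. We use two marked messages. The message $\alpha_\circ$ is $\zeta$ with marks $\F_{t_1},\F_{t_2}$. The message $\alpha_*$ is $\zeta$ with marks $\F_{t_-},\F_{t_+}$, retimed by a shift chosen uniformly among those that move $\mathcal W$ into the middle half of $\Delta$. These shifts have weight at least some $c>0$ in $\bar\zeta$, independent of $M$.

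For a marked message $\alpha$, let $\cR\alpha$ be the cavity message of $\alpha$ and $d-2$ copies of $\zeta$. To mark it, choose $k$ uniformly in $\{0,\dots,d-2\}$ at time $0$. Add to both marks of $\alpha$ the first $k$ copies up to time $t_2$, and the other copies and the noises up to time $t_1$. Then
\begin{equation}\label{eq:sym}
\cC(\cR\alpha,\alpha')=\cC(\alpha,\cR\alpha'),
\end{equation}
since both sides are the same information in a star with legs $\alpha,\alpha',\zeta,\dots,\zeta$.

Fix $n$. We claim that $t_1,t_2$ can be chosen so that, for $\alpha'=\cR^j\alpha_*$ and $j\le n$,
\begin{equation}\label{eq:super}
\cC(\alpha_\circ,\alpha')\ge\lambda\,\cC(\cR\alpha_\circ,\alpha')+\eps c\,\cC(\alpha_*,\alpha')-o(1).
\end{equation}
Expand the law of $\alpha_\circ$ by \eqref{eq:cav}. By the chain rule, $\bar\zeta$ contributes at least the second term. For $DT\zeta$, Lemma~\ref{lem:retime} lets us use the density of the undelayed message $T\zeta$, whose marks are then the times $t_1-1$ and $t_2-1$. The $n+1$ densities involved do not depend on $t_1,t_2$, and their squared martingale increments have a bounded sum. We can therefore choose $t_1,t_2$ so that moving these marks by one step costs $o(1)$. Finally, advance the $d-1$ legs of $T\zeta$ from $t_1$ to $t_2$ one at a time, and the noises last. The chain rule bounds the information below by $(d-1)\cC(\cR\alpha_\circ,\alpha')$. This proves \eqref{eq:super}.

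Put $\mathsf g_j:=\cC(\alpha_*,\cR^j\alpha_*)$. Iterating \eqref{eq:super} with \eqref{eq:sym} gives
\[
\eps c\,\lambda^n\mathsf g_n\le\cC(\alpha_\circ,\alpha_*)+o(1)\le C .
\]
By Lemma~\ref{lem:RP} and \eqref{eq:sym}, $\mathsf g_j^2\le\mathsf g_0\mathsf g_{2j}$. Suppose that $\lambda\mathsf g_1\ge\mathsf g_0+s$. Then $\mathsf g_0\ge\mathsf g_1^2/\mathsf g_2\ge s^2/C$, and for $n$ a power of two,
\[
\lambda^n\mathsf g_n\ge\mathsf g_0(\lambda\mathsf g_1/\mathsf g_0)^n\ge(s^2/C)(1+s/C)^n .
\]
This is impossible if $n$ was chosen large. Hence $\lambda\mathsf g_1\le\mathsf g_0+s$ for large $M$.

It remains to compare $(\mathsf g_0,\mathsf g_1)$ with $(\mathsf e,w_0)$. The shifts are at most $2sM$, so Lemma~\ref{lem:retime} removes them from the densities. By \eqref{eq:noise} and \eqref{eq:window}, we can move the observation times of the noises and of the $d-2$ other legs to $t_-$. All errors vanish as $M\to\infty$ and then $s\to0$. This proves the first inequality. For the second, take $\Delta\subset(r,r+s)$ and move the other legs to $t_+$.
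\end{proof}

\begin{lemma}\label{lem:hankel}
We have $\lambda w_k\le\mathsf e+o(1)$ for all $0\le k\le d-2$.
\end{lemma}
\begin{proof}
For $d=3$ this is Lemma~\ref{lem:stable}. Let $d$ be even. Make $x_t$ constant on $\mathcal W$. By the proof of Lemma~\ref{lem:retime}, this changes each $w_k$ by $o(1)$. Write $y$ as the sum of two independent fields of half the variance; their difference is independent of everything else under $\nu$. Split the star into two halves, each with $d/2$ legs and one of these fields. The star law is the law of the two cavity messages joined through $\log(1+mm')$.

For $0\le i\le d/2-1$, mark a half as follows. One leg is observed up to $t_-$ in $\fa$ and up to $t_+$ in $\fb$. In both marks, $i$ further legs are observed up to $t_+$, and everything else up to $t_-$. The information between halves of types $i$ and $j$ is $w_{i+j}$. By Lemma~\ref{lem:RP}, the matrix $(w_{i+j})$ is positive semidefinite. Hence $2w_{2i}\le w_{2i-2}+w_{2i+2}$ and $2w_{2i+1}\le w_{2i}+w_{2i+2}$. It follows that $w_k\le\max(w_0,w_{d-2})$.
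\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:defect}]
By \eqref{eq:noise} and Lemma~\ref{lem:cont}, the noise increments in $\mathcal W$ can be ignored at a total cost $o(1)$. For an edge law, consider the directed information
\[
\cD:=\sum_{t\in\mathcal W}I(B_t;A_{\le t}\,|\,B_{<t},\F_{t_-}).
\]
Let $\cD_\Pi$, $\cD_1$ and $\bar\cD$ be its values when the second message is $\zeta$ and the first is $\zeta$, $DT\zeta$ and $\bar\zeta$, respectively. The chain rule, the symmetry of $\Pi$ and \eqref{eq:cav} give
\[
(1-\eps)\cD_1+\eps\bar\cD=\cD_\Pi=\tfrac12\Big(\mathsf e+\sum_{t\in\mathcal W}I_t\Big)+o(1).
\]
By Lemmas~\ref{lem:retime} and~\ref{lem:cont}, and since $h_{t_-}\to0$,
\[
\cD_1=\sum_{t\in\mathcal W}I_\nu(B^1_t;B^2_{<t},\dots,B^d_{<t}\,|\,B^1_{<t},\F_{t_-})+o(1).
\]
Consider the relative entropy of the law of $(B^1_{\mathcal W},\dots,B^d_{\mathcal W})$, given $\F_{t_-}$, with respect to the product of its marginals. Expand it once by times and once by legs. With Lemma~\ref{lem:hankel} we obtain
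\[
\sum_{t\in\mathcal W}\Theta_t+d\,\cD_1=\sum_{j=2}^d\sum_{k=0}^{j-2}w_k+o(1)\le\frac{d\,\mathsf e}{2(1-\eps)}+o(1).
\]
The terms in $\mathsf e$ cancel, which leaves
\begin{equation}\label{eq:atom}
(1-\eps)\sum_{t\in\mathcal W}\Theta_t+\frac d2\sum_{t\in\mathcal W}I_t\le d\,\eps\,\bar\cD+o(1).
\end{equation}
The quantity $\bar\cD$ is at most $\Ent(\F_{t_+})-\Ent(\F_{t_-})$ for the edge law of $(\bar\zeta,\zeta)$. Its sum over disjoint windows is therefore bounded.

By \eqref{eq:atom}, the atoms in $(0,3/4]$ of the limit of $\sum_t(I_t+\Theta_t)\delta_{t/M}$ have total mass at most $C\eps$. There is no atom at $0$, because $\Ent(\F_t)=O(x_t)$ for both the edge and the star. Finally, $\Theta_t$ is at most $d$ times the information of Lemma~\ref{lem:atomic} for the pair $(T\zeta,\zeta)$. That lemma shows that the limit is purely atomic.
\end{proof}

\section{Proof of Theorem~\ref{th:alg}}\label{sec:alg}
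We now turn the solution of \eqref{eq:cav} into a protocol with $M'$ rounds. In this section $o(1)$ refers to $M\to\infty$ followed by $\eps\to0$.

Let $\chi_t:=\partial_{J_t}\Phi_t(\psi^{(e)})$ and $\upsilon_t:=\partial_{y_t}\Phi_t(\psi^{(v)})$. They are martingales with values in $[-1,1]$, under $\Pi$ and $\nu$ respectively. By Gaussian integration by parts, the conditional means of the increments of $J$ and $y$ are $x_tb_t^2\chi_{t-1}$ and $l_t^2\upsilon_{t-1}$.

Define a law $\Pi'$ on edge transcripts $(A_t,B_t,J_t)_{t\le M'}$ as follows. At time $0$ it agrees with $\Pi$. Afterwards the three coordinates are independent given the past. The states $A_t$ and $B_t$ have their conditional laws under $\Pi$, and the increment of $J$ has law $\mathcal N(x_tb_t^2\chi_{t-1},b_t^2)$. We denote the transition kernel of $A$ by $\mathsf k$ and that of $(B,J)$ by $\mathsf o$.

In the star, let $A^i$ be the state of the delayed cavity message formed from the field and the legs other than $i$. For $t\le M'$, the state $A^i_t$ is a function of the star up to time $t-1$. We can thus define a law $\nu'$ by generating each $(B^i_t,J^i_t)$ with the kernel $\mathsf o$ from the transcript $(A^i,B^i,J^i)_{<t}$, and the increment of $y$ with law $\mathcal N(l_t^2\upsilon_{t-1},l_t^2)$, all independently. We write $\nu_e$ and $\nu'_e$ for the laws of $(A^1,B^1,J^1)$.

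\begin{lemma}\label{lem:TV}
The total variation distance between $\nu_e$ and $\Pi$ is $o(1)$. Up to time $M'$, the same holds for $\Pi$ and $\Pi'$, and for $\nu$ and $\nu'$.
\end{lemma}
\begin{proof}
By \eqref{eq:cav}, $\Pi$ dominates $1-\eps$ times the edge law of $(DT\zeta,\zeta)$. Lemma~\ref{lem:retime} and the moment bounds then give $\KL(\nu_e\|\Pi)=o(1)$. The Gaussian logarithmic Sobolev inequality and Proposition~\ref{prop:defect} give
\[
\KL(\Pi\|\Pi')\le\sum_{t\le M'}\Big(I_t+\tfrac12b_t^2\,\E(\chi_t-\chi_{t-1})^2\Big)=o(1).
\]
Define $\nu''$ like $\nu'$, but let each $(B^i_t,J^i_t)$ have its conditional law under $\nu$ given the past of the star. The same argument, with $\Theta_t$ in place of $I_t$, gives $\KL(\nu\|\nu'')=o(1)$.

Since $\nu$ is an edge law, this conditional law depends only on $A^i_t,B^i_{t-1},J^i_{t-1}$. (The delay merges the last two levels, which changes nothing because both have exponent $1$.) Hence $d\nu'/d\nu$ is the product of $d\nu''/d\nu$ and, for each leg, of two factors:
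\[
\prod_{t}\frac{d\Pi}{d\nu_e}(B_t,J_t\,|\,A_{\le t},B_{<t},J_{<t})\qquad\text{and}\qquad\frac{d\Pi'}{d\Pi}.
\]
A nonnegative variable with mean at most $1$ and mean logarithm $o(1)$ tends to $1$ in probability. By the chain rule and the three entropy bounds, this applies to every factor. So $d\nu'/d\nu\to1$ in $\nu$--probability.
\end{proof}

Small errors could be amplified over the many rounds. The next lemma removes them before they spread.

\begin{lemma}\label{lem:repair}
Let $\eta$ be the total variation distance between $\nu'_e$ and $\Pi'$. There is a protocol on the $d$--regular tree in which every edge has a transcript of law exactly $\Pi'$, and every vertex has a private record of law exactly $\nu'$. On a given edge, the record agrees with the transcript with probability at least $1-2\sqrt\eta$. Given the entire past, the increments of the couplings and of the fields are independent Gaussians with the prescribed means.
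\end{lemma}
\begin{proof}
The law $\nu'_e$ is generated by $\mathsf o$ and by some kernel $\mathsf k'$ for $A$. Let $\ell_t$ be the likelihood ratio of $\Pi'$ with respect to $\nu'_e$ up to time $t$, and let $s_t:=\min(1,\ell_0,\dots,\ell_t)$, with $s_{-1}=\ell_{-1}=1$.

Each edge generates its own coupling. Each vertex generates its field and computes the states $A^i_t$ from its record. Every half-edge starts \emph{alive}. At time $t$, a live half-edge stays alive and sends the computed state with probability $s_t/s_{t-1}$. Given the transcript before time $t$, the event that this happens defines a measure on the sent state which is at most $(s_t/\ell_{t-1})\mathsf k'\le\mathsf k$. A half-edge that dies now, or died earlier, sends a sample from the normalized difference between $\mathsf k$ and that measure. After a half-edge dies, the vertex continues its record on that leg by simulating $\mathsf o$ privately.

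We check by induction on $t$ that the states sent by each half-tree have kernel $\mathsf k$. If this holds before time $t$, then the inputs recorded on the other $d-1$ legs of a vertex have kernel $\mathsf o$, whether they are real or simulated. The computed state at time $t$ therefore has kernel $\mathsf k'$, and by construction the sent state has kernel $\mathsf k$. The claims on the laws follow. Stopping at the first $t$ with $\ell_t<1-a$ gives $\nu'_e(\min_t\ell_t<1-a)\le\eta/a$. So the probability of death is at most $a+\eta/a$, and we take $a=\sqrt\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
Run this protocol on $G$. Write $J_0=\beta z_0$, and let $bz_k$ be the increment of the couplings over $\Delta_k$. Let $\G_0$ contain the randomness used at time $0$, and $\G_k$ all randomness used up to the end of $\Delta_k$. Let $\sigma_v$ be the sign of the final field $y$ at $v$. Let
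\[
\mathsf c_J:=\tfrac12\sum_tx_tb_t^2\,\E_\Pi\chi_{t-1}^2,\qquad\mathsf c_y:=\tfrac12\sum_tl_t^2\,\E_\nu\upsilon_{t-1}^2 .
\]
The chain rule for Gaussian shifts bounds the costs by numbers $c_k$ with $\sum_kc_k/q_k=\frac d2\mathsf c_J+o(1)$. In the same way, the relative entropy of the fields given $\G_K$, with respect to $\mathcal N(0,L)^{\otimes V}$, is at most $N(\mathsf c_y+o(1))$. Conditioning also on $\sigma$ increases it by at most $\mathsf H(\sigma|\G_K)$, and by the Gibbs inequality makes it at least $\E\ip y\sigma-NL/2$. We have thus constructed a local strategy of value
\begin{equation}\label{eq:value}
v=\frac d2\,\E[J_M\sigma_u\sigma_{u'}]+\E_\nu|y_M|-\frac L2-\mathsf c_y-\frac d2\,\mathsf c_J+o(1),
\end{equation}
where $uu'$ is an edge of the tree.

We compare this with $\cP(\zeta)$ through \eqref{eq:basic}. Below, $o_L(1)$ denotes errors that vanish when $L\to\infty$ is taken last. Under the star law and the cavity law, $y_M$ is a mixture of $\mathcal N(\pm L,L)$. So the cavity magnetization, and also its reference conditional mean $\bar m$ given $A_{M'}$, differ from $\operatorname{sign}y_M$ by $o_L(1)$ in mean. By Lemma~\ref{lem:TV} and the symmetry of $\Pi$, the magnetizations of the legs are close to $\pm1$ too. Inserting this in \eqref{eq:psi} and using Lemma~\ref{lem:repair}, we find
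\begin{equation}\label{eq:terminal}
\E_\nu\psi^{(v)}-\frac d2\,\E_\Pi\psi^{(e)}=\E_\nu|y_M|+\frac d2\,\E[J_M\sigma_u\sigma_{u'}]+o_L(1).
\end{equation}

For the entropy terms, let $\mathsf h_t(\Pi)$ be the mean relative entropy of the law of $B_t$ given $(A_{\le t},B_{<t},J_{<t})$, with respect to its reference law. Define $\mathsf h_t(\nu_e)$ in the same way. For the edge, the chain rule, symmetry and the logarithmic Sobolev inequality give
\[
\KL_t^{(e)}\le2\,\mathsf h_t(\Pi)+\tfrac12x_t^2b_t^2\,\E_\Pi\chi_t^2 .
\]
For the star and $t\le M'$, use superadditivity of relative entropy with respect to a product, and bound each Gaussian term below through its mean. This gives
\[
\KL_t^{(v)}\ge d\,\mathsf h_t(\nu_e)+\tfrac d2x_t^2b_t^2\big(\E_\Pi\chi_{t-1}^2-o(1)\big)+\tfrac12l_t^2\,\E_\nu\upsilon_{t-1}^2 .
\]
Here we used Lemma~\ref{lem:TV}, together with the fact that the drift of $J^i$ is a conditional mean of $\partial_J\psi^{(e)}$ given more than the edge transcript.

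For fixed $s>0$, Lemmas~\ref{lem:cont} and~\ref{lem:TV} and summation by parts give $\sum_{sM<t\le M'}(\mathsf h_t(\nu_e)-\mathsf h_t(\Pi))/x_t=o(1)$. At the remaining times we drop the nonnegative star terms. The edge terms with $t\le sM$ sum to $\E_\Pi(\Phi_{\lfloor sM\rfloor}-\Phi_0)$. This tends to $0$ with $s$, because $\Phi_t$ is a reference supermartingale and the density up to that time tends to $1$ in $L^2$. The edge terms with $t>M'$ sum to $\E_\Pi(\psi^{(e)}-\Phi_{M'})$. This is $o_L(1)$, because $\Phi_{M'}$ is $\psi^{(e)}$ evaluated at the two means $\bar m$. Hence
\[
\sum_t\Big(\KL_t^{(v)}-\frac d2\KL_t^{(e)}\Big)\Big/x_t\ge\mathsf c_y+\frac d2\,\mathsf c_J-o_L(1).
\]
With \eqref{eq:value} and \eqref{eq:terminal} we conclude that $v\ge\cP(\zeta)-L/2-o_L(1)$.

By \eqref{eq:upper}, $v^{\kappa,K}\ge\limsup_N\E f^{\kappa,K}_{H_N}$. By \eqref{eq:control}, $v^{\kappa,K}\le\liminf_N\E f^{\kappa,K}_{H_N}$. Finally, the field contributes exactly $L/2$ to $\cP(\zeta)$, and the remark before \eqref{eq:kappa} gives $\cP(\zeta)-L/2\ge\frsb-d\kappa/4$.
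\end{proof}

\section{Some properties of the gauge-fixed measure}\label{sec:gauge}
From now on $d\ge3$ is arbitrary, and $\|Y\|^2:=N^{-1}\E|Y|^2$. On $H_N$ the expectation includes the graph. Products of vectors in $\R^E$ are taken coordinatewise.

The functions $U_k$ of \eqref{eq:U} are convex, satisfy $|\partial_eU_k|\le1$, and are invariant under $J\mapsto J\bs$. Define the convex function
\begin{equation}
W(z):=\frac1{K+1}\sum_{k=0}^KU_k(J^{(k)}(z))-\ip{J^{(K)}(z)}{\mathbf 1}.
\end{equation}
By \eqref{eq:DDE}, the optimal strategy in \eqref{eq:control} gives $(z,\sigma)$ the density $e^{-W(z\bs)}$ with respect to $\gamma$ and counting measure. The law of $z\bs$ is therefore the strongly log-concave measure
\begin{equation}\label{eq:mu}
\mu:=2^Ne^{-W}\gamma,\qquad\text{and}\qquad\partial_\beta f_G^{\kappa,K}=N^{-1}\E_\mu\ip{z_0}{\mathbf 1}.
\end{equation}

We use the F\"ollmer process of $\mu$ (see \cite{Leh}). For a Brownian motion $\omega$ on $[0,1]$, it solves
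\[
dX_t=a(t,X_t)\,dt+d\omega_t,\qquad X_0=0,\qquad a(t,w):=\nabla\log\int e^{-W(w+\sqrt{1-t}\,z)}\gamma(dz).
\]
Then $X_1\sim\mu$, and $X_t-tX_1$ is a Brownian bridge independent of $X_1$. The drift $a_t:=a(t,X_t)$ satisfies
\begin{equation}\label{eq:follmer}
a_t=-\E[\nabla W(X_1)\,|\,\omega_{\le t}],\qquad \tfrac12\E\int_0^1|a_t|^2dt=\KL(\mu\|\gamma)=N\log2-\E W(X_1).
\end{equation}
By log-concavity, $a(t,\cdot)$ is $(1-t)^{-1}$--Lipschitz. The martingale property then makes $a/\sqrt N$ uniformly H\"older in $t$ away from $t=1$. Also $|\nabla W|^2\le CN$, with $C$ independent of $K$. We will use Talagrand's inequality: a probability at relative entropy $h$ from $\mu$, or from the Wiener measure, can be coupled with it at mean squared distance at most $2h$ \cite{OV,Leh}. For the Wiener measure the distance is the Cameron--Martin norm.

Fix a nonprincipal ultrafilter. All limits along $H_N$ are taken with respect to it. Call a family $Y=(Y_e)$ on $H_N$ \emph{local} if, for every $\eta>0$, there is a bounded rule $\phi$ with $\lim\|Y-\phi\|\le\eta$. We set $\phi=0$ at edges whose neighborhood is not a tree. We may always choose $\phi$ to see the labels through a finite partition. The approximating rules converge in $L^2$ on the tree, and we call their limit the \emph{tree version} of $Y$.

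We represent $H_N$ by a uniform bijection $\pi$ from the $n=dN$ ends of the edges to the $n$ slots at the vertices.

\begin{lemma}\label{lem:local}
Let the labels take finitely many values. Let $Y$ be an isomorphism equivariant function of $\pi$ and the labels, with uniformly bounded coordinates. Suppose that $|Y-Y'|^2\le Cj$ whenever $j$ ends or labels are altered. Then $Y$ is local.
\end{lemma}
\begin{proof}
Keep each end with probability $p=1/d$, and permute the other ends uniformly. Let $\mathsf Q$ be the corresponding averaging operator. It preserves the hypotheses of the lemma.

We first show that $\mathsf QY$ is local. Let $\bar Y$ be the conditional mean of $Y$ given the labels and the slots of the kept ends. It satisfies the same estimate with respect to alterations of this partial structure, because fixing one more end changes a uniform completion by one transposition. By equivariance, $\bar Y_e$ takes a single value on all edges with isomorphic rooted components. The partial structure is subcritical, and the frequencies of its labeled components converge. So two independent copies differ, up to isomorphism, in $o(N)$ places. Hence the value of $\bar Y$ on each type of component converges to a constant. Averaging over the kept set shows that $\mathsf QY$ is local. The same holds for $\mathsf Q^jY$, $j\ge1$.

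Decompose $Y=\sum_\varrho Y_\varrho$ into isotypic components of the symmetric group, indexed by partitions $\varrho$ of $n$, and put $|\varrho|_*:=n-\varrho_1$. A random transposition has eigenvalue at most $1-|\varrho|_*/(n-1)$ on the component $\varrho$, by the content formula \cite{DS}. So $\sum_\varrho|\varrho|_*\|Y_\varrho\|^2\le C$. The eigenvalue of $\mathsf Q$ lies in $[0,1]$. By the branching rule, it is the probability that $1,\dots,n'$ all lie in the first row of a uniform standard tableau of shape $\varrho$, where $n'$ is the number of permuted ends. For bounded $|\varrho|_*$ this is $p^{|\varrho|_*}+o(1)$. Therefore $\lim_j\lim_N\|(1-\mathsf Q)^jY\|=0$. Since $Y-(1-\mathsf Q)^jY$ is local, so is $Y$.
\end{proof}

For $\lambda>0$, let $P_k(J)$ be the unique solution of $P=\nabla U_k(J-\lambda P)$. It is the gradient of the Moreau envelope of $U_k$, so it is $\lambda^{-1}$--Lipschitz. It satisfies $P_k(J\bs)=P_k(J)\bs$.

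\begin{lemma}\label{lem:maps}
The maps $P_k$ and $a(t,\cdot)$, $t<1$, send local families to local families. The families $X_t$ and $a_t$ for $t<1$, and $X_1$, are local functions of the labels $\omega_{\le t}$.
\end{lemma}
\begin{proof}
The maps are Lipschitz and have bounded coordinates, so we may assume that the input $w$ is a bounded rule of finitely valued labels. By Lemma~\ref{lem:local}, it remains to check that rewiring $j$ edges changes the output by at most $Cj$ in squared norm, for fixed bounded $w$. Comparison with the graph without these edges shows that $U_k(J)$ changes by at most $C\sum(1+|J_e|)$, the sum running over the rewired edges. The point $w-\lambda P_k(w)$ minimizes the strongly convex function $U_k+|\cdot-w|^2/(2\lambda)$ and has bounded coordinates. This gives the estimate for $P_k$. Next, $w+(1-t)a(t,w)$ is the mean of the strongly log-concave law of $X_1$ given $X_t=w$. The two versions of this law have symmetrized relative entropy at most $Cj$, so Talagrand's inequality gives the estimate for $a$. The last statement follows from the Euler scheme.
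\end{proof}

We would like to recover the drift locally from $X$ rather than from $\omega$. The following weaker statement is enough. Let $Z$ be an independent Brownian motion, and put $\omega':=\sqrt{1-\tau}\,\omega+\sqrt\tau Z$.

\begin{proposition}\label{prop:predict}
Let $t_*<1$ and $\eta>0$. For every sufficiently small $\tau$ there is a piecewise constant process $p=p(X,\omega')$, vanishing after $t_*$, such that
\[
\lim\int_0^{t_*}\|p_t-a_t\|^2dt\le\eta\,\tau\qquad\text{on }H_N .
\]
Each value of $p$ is a bounded Lipschitz rule applied to finitely many earlier values of $(X,\omega')$.
\end{proposition}
\begin{proof}
We work with the tree versions, at a root edge $o$. By approximation of conditional expectations, it suffices to prove
\begin{equation}\label{eq:var}
\int_0^{t_*}\E\operatorname{Var}(a_{t,o}\,|\,X_{\le t},\omega'_{\le t})\,dt=o(\tau).
\end{equation}
On $H_N$, Gronwall's lemma gives $|a_s(\omega+h)-a_s(\omega)|^2\le\Lambda^2\int_0^s|\dot h|^2$ for $s\le t_*$, with $\Lambda=\Lambda(t_*)$. A shift supported on finitely many edges is absolutely continuous, so the inequality passes to the tree. By Rademacher's theorem on Wiener space \cite{ES}, $a_s$ is Malliavin differentiable, and its derivative $\mathsf D_s$ is an operator from $\ell^2(E;L^2[0,s])$ to $\ell^2(E)$ of norm at most $\Lambda$. (We suppress the $K+1$ components at each edge.)

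Write $\omega=\sqrt{1-\tau}\,\omega'+\sqrt\tau Z'$, with $Z'$ independent of $\omega'$. The chaos expansion gives
\[
a_{s,o}(\omega)=a_{s,o}(\omega')+\sqrt\tau\,\big(\mathsf D_s(\omega')\,dZ'\big)_o+R_s,
\]
where $\E|R_s|^2/\tau$ is bounded and tends to $0$ for each $s$.

Fix $t$. Let $\tilde\omega$ be a conditionally independent copy of $\omega$ given $(X_{\le t},\omega'_{\le t})$, and put $u_s:=a_s(\omega)-a_s(\tilde\omega)$ for $s\le t$. Since both copies produce the same $X$, we have $\sqrt\tau(Z'-\tilde Z')=-\int u$. Hence
\[
u_{s,o}=-(\mathsf D_s(\omega')u)_o+R_s-\tilde R_s .
\]
The same identity shows that the second moment operator $\Sigma$ of $u$ on $[0,s]$, given $\omega'_{\le t}$, is bounded by $4\tau$. The mass transport principle exchanges rows and columns of the equivariant operator $\mathsf D_s\Sigma^{1/2}$, so
\[
\E|(\mathsf D_su)_o|^2=\E\big\|(\mathsf D_s\Sigma^{1/2})_{o,\cdot}\big\|_{\rm HS}^2=\E\big\|(\mathsf D_s\Sigma^{1/2})_{\cdot,o}\big\|_{\rm HS}^2\le\Lambda^2\,\E\operatorname{tr}\Sigma_{o,o}=\Lambda^2\int_0^s\E|u_{r,o}|^2dr .
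\]
Gronwall's lemma now gives $\E|u_{t,o}|^2\le8\,\E|R_t|^2+C\int_0^t\E|R_s|^2ds$. The left side is twice the conditional variance in \eqref{eq:var}. Integrating in $t$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:transfer}}\label{sec:transfer}
In this section $C$ does not depend on $K$ or $\kappa$. Given $\xi=(\xi_0,\dots,\xi_K)$, let $\Gamma[\xi]$ be the gradient of the linear function
\[
z\mapsto\frac1{K+1}\sum_{k=0}^K\ip{\xi_k}{J^{(k)}(z)}-\ip{\mathbf 1}{J^{(K)}(z)} .
\]
For a strategy, put $z^*:=z\bs$ and $\Gamma^*:=\Gamma[\xi\bs]$, and let $\mu^*$ be the law of $z^*$. For the optimal strategy, $\mu^*=\mu$ and $\Gamma^*=\nabla W(z^*)$. For a local strategy we set $w^*:=s-\sum_kc_k$.

\begin{lemma}\label{lem:tangent}
Along any locally tree-like sequence, a local strategy satisfies
\[
\KL(\mu^*\|\gamma)\le N(\log2-w^*)+o(N),\qquad \E W(z')\ge Nw^*+\E\ip{\Gamma^*}{z'-z^*}-o(N),
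\]
for every square integrable $z'$ coupled with it in any way.
\end{lemma}
\begin{proof}
The relative entropy of $(z,\sigma)$ with respect to the product of $\gamma$ and the uniform law is at most $\sum_k\text{cost}_k+N\log2-\mathsf H(\sigma|\G_K)$. The map $(z,\sigma)\mapsto z\bs$ sends this product to $\gamma$, which proves the first bound.

Let $V_k$ be the conditional mean, given $\G_k$, of the energy plus the entropy minus $\sum_{j>k}\text{cost}_j/q_j$. The Gibbs inequality and backward induction give, almost surely,
\begin{equation}\label{eq:minorant}
U_k(J')\ge V_k+\ip{\xi_k}{J'-J^{(k)}(z)}\qquad\text{for all }J'\in\R^E .
\end{equation}
Take $J'=J^{(k)}(z')\bs$, use gauge invariance, and average over $k$.
\end{proof}

By hypothesis, for every $\delta>0$ there is a local strategy whose value exceeds $\lim\E f^{\kappa,K}_{H_N}-\delta$. We call it \emph{$\delta$--optimal}. Put $\mathsf K:=\lim N^{-1}\E\KL(\mu\|\gamma)$ on $H_N$, and $\bar\Gamma(z):=\Gamma[(P_k(J^{(k)}(z)))_k]$. The map $\bar\Gamma$ is Lipschitz.

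\begin{lemma}\label{lem:onH}
For a $\delta$--optimal local strategy, $\log2-w^*\le\mathsf K+C\sqrt\delta$, and on $H_N$ one can couple $z^*$ with $X_1$ so that $\lim\|z^*-X_1\|^2\le2\delta$. Moreover, $\lambda$ can be chosen so that, for all small $\delta$,
\[
\lim\|\Gamma^*-\bar\Gamma(z^*)\|\le CK^{-1/2},\qquad\lim\|\nabla W(X_1)-\bar\Gamma(X_1)\|\le CK^{-1/2}.
\]
\end{lemma}
\begin{proof}
We omit terms $o(N)$ and write $J=J^{(k)}(z)$. The Gibbs inequality gives, for any strategy,
\begin{equation}\label{eq:trunc}
\E U_k(J)-\sum_{j\le k}\text{cost}_j/q_j\le\E U_0(\beta g).
\end{equation}
For a $\delta$--optimal strategy, \eqref{eq:minorant} shows that this is an equality up to $\delta N$, and that $\E(U_k(J)-V_k)\le\delta N$. Averaging \eqref{eq:trunc} over $k$ gives $\E W(z^*)\le N(w^*+\delta)$. With Lemma~\ref{lem:tangent},
\[
\KL(\mu^*\|\mu)=\KL(\mu^*\|\gamma)+\E W(z^*)-N\log2\le\delta N .
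\]
Talagrand's inequality gives the coupling. The bound on $w^*$ follows from \eqref{eq:follmer}, since $W$ is $C\sqrt N$--Lipschitz.

Let $k\ge1$ and $P=P_k(J)$. Apply \eqref{eq:trunc} with $z_k$ replaced by $z_k\pm h\xi_{k-1}$, and add the two inequalities:
\[
\E\big[U_k(J+hb\xi_{k-1})+U_k(J-hb\xi_{k-1})-2U_k(J)\big]\le2\delta N+h^2|E|/q_k .
\]
Bound the first term below by \eqref{eq:minorant}, and the second by the tangent plane at $J-\lambda P$. This gives
\[
hb\,\E\ip{\xi_{k-1}}{\xi_k-P}\le3\delta N+\lambda|E|+h^2|E|/q_k .
\]
The same two planes give $U_k(J)\ge U_k(J-\lambda P)+\lambda|P|^2\ge V_k+\lambda\ip P{P-\xi_k}$, so that $\E\ip P{P-\xi_k}\le\delta N/\lambda$. Choose $h$ small, then $\lambda$, then $\delta$. Adding the two estimates yields
\[
\E|\xi_k-P|^2\le\E\ip{\xi_k-\xi_{k-1}}{\xi_k-P}+N/(2K),
\]
and hence $\|\xi_k-P\|^2\le\|\xi_k-\xi_{k-1}\|^2+1/K$. Since $\xi$ is a bounded martingale, the average of $\|\xi_k-P_k\|^2$ over $0\le k\le K$ is at most $C/K$. This proves the estimate for $\Gamma^*$. The argument applies equally to the optimal strategy, which gives the estimate for $\nabla W$.
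\end{proof}

Fix this $\lambda$. By Lemma~\ref{lem:maps}, there are bounded Lipschitz rules $\widehat X$ and $\widehat\Gamma$, depending on finitely many values of the labels $\omega$, such that
\begin{equation}\label{eq:rules}
\lim\|\widehat X(\omega)-X_1\|+\lim\|\widehat\Gamma(\omega)-\bar\Gamma(X_1)\|\le K^{-1/2}\qquad\text{on }H_N .
\end{equation}
The key step is that the same rules describe the strategy on an arbitrary graph, with a true Brownian motion as input.

\begin{proposition}\label{prop:couple}
If $\delta$ is small enough, a $\delta$--optimal local strategy on $G_n$ can be coupled with a standard Brownian motion $\omega$ so that
\[
\limsup_n\big(\|z^*-\widehat X(\omega)\|+\|\Gamma^*-\widehat\Gamma(\omega)\|\big)\le CK^{-1/2}.
\]
\end{proposition}
\begin{proof}
Let $\eta>0$ and $t_*:=1-\eta$. Choose $\tau\le\eta$ and $p$ by Proposition~\ref{prop:predict}, and only then choose $\delta$. Let $X^*_t$ be $tz^*$ plus an independent Brownian bridge. By Lemma~\ref{lem:maps}, there is a bounded, piecewise constant family of rules $\hat a_t$, vanishing after $t_*$, such that $\lim\int_0^{t_*}\|\hat a_t-a(t,X^*_t)\|^2dt\le\delta$ on $H_N$. These rules may use all the labels. On any graph, define
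\[
\hat\omega_t:=X^*_t-\int_0^t\hat a_s\,ds,\qquad\hat\omega':=\sqrt{1-\tau}\,\hat\omega+\sqrt\tau Z,\qquad p^*:=p(X^*,\hat\omega').
\]

On $H_N$, couple $z^*$ with $X_1$ by Lemma~\ref{lem:onH} and use the same bridge. As $\delta\to0$, the processes $X^*,\hat a,\hat\omega,p^*$ approach $X,a,\omega,p$ on $[0,t_*]$, and $\hat\omega$ is within $C\eta$ of $\omega$ afterwards. For small $\eta$ and $\delta$, Lemma~\ref{lem:onH} and \eqref{eq:rules} therefore give
\begin{equation}\label{eq:loc1}
\|z^*-\widehat X(\hat\omega)\|+\|\Gamma^*-\widehat\Gamma(\hat\omega)\|\le CK^{-1/2}.
\end{equation}
Put $\vartheta:=\sqrt{(1-\tau)/\tau}$. Since $\E\int p\,dX=\E\int\ip pa\,dt$, Proposition~\ref{prop:predict} and \eqref{eq:follmer} also give
\begin{equation}\label{eq:loc2}
\frac1N\,\E\Big[\int p^*dX^*-\frac12\int|p^*|^2dt-\frac{\vartheta^2}2\int|p^*-\hat a|^2dt\Big]\ge\mathsf K-C\eta .
\end{equation}
The left sides of \eqref{eq:loc1} and \eqref{eq:loc2} involve only expectations of fixed rules. So both inequalities hold asymptotically on $G_n$ as well.

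We now show that $\hat\omega'$ is nearly Brownian on $G_n$. Put $\tilde Z:=Z-\vartheta\int\hat a$, so that $\hat\omega'=\sqrt{1-\tau}X^*+\sqrt\tau\tilde Z$, and let $\mathbb P$ be the law of $(X^*,\tilde Z)$. Its relative entropy with respect to the Wiener measure is at most $\KL(\mu^*\|\gamma)+\frac{\vartheta^2}2\E\int|\hat a|^2dt$. Let $\mathbb Q$ be the law of a pair of Brownian motions with the adapted drifts $(p^*,-\vartheta p^*)$. Under $\mathbb Q$ the drifts cancel in $\hat\omega'$, which is thus a standard Brownian motion. Girsanov's formula and $\E\int p^*dZ=0$ give
\[
\KL(\mathbb P\|\mathbb Q)\le\KL(\mu^*\|\gamma)-\E\Big[\int p^*dX^*-\frac12\int|p^*|^2dt-\frac{\vartheta^2}2\int|p^*-\hat a|^2dt\Big].
\]
By Lemmas~\ref{lem:tangent} and~\ref{lem:onH} and by \eqref{eq:loc2}, this is at most $C\eta N$ for small $\delta$ and large $n$. Talagrand's inequality couples $\hat\omega'$ with a Brownian motion $\omega$ such that $\sup_t\|\hat\omega'_t-\omega_t\|^2\le C\eta$. Also $\sup_t\|\hat\omega'_t-\hat\omega_t\|^2\le CK\eta$. The Lipschitz rules $\widehat X,\widehat\Gamma$ were fixed before $\eta$. For small $\eta$ we may therefore replace $\hat\omega$ by $\omega$ in \eqref{eq:loc1}.
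\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
Define the rules $a^\flat_t:=-\E[\widehat\Gamma(\omega)\,|\,\omega_{\le t}]$. On $H_N$, by \eqref{eq:follmer}, \eqref{eq:rules} and Lemma~\ref{lem:onH}, we have $\lim\sup_t\|a^\flat_t-a_t\|\le CK^{-1/2}$. Consequently
\begin{equation}\label{eq:flat}
\Big\|\widehat X-\omega_1-\int_0^1a^\flat_tdt\Big\|\le CK^{-1/2},\qquad\frac12\int_0^1\|a_t^\flat\|^2dt\ge\mathsf K-CK^{-1/2}.
\end{equation}
These are again statements about rules, so they hold asymptotically on $G_n$.

On $G_n$, let $(X,a)$ be the true F\"ollmer process and drift, driven by the Brownian motion of Proposition~\ref{prop:couple}. We use \eqref{eq:follmer} and Lemma~\ref{lem:tangent}, then Proposition~\ref{prop:couple} and \eqref{eq:flat}. For large $n$,
\begin{align*}
\log2&=\frac12\int_0^1\|a_t\|^2dt+\frac1N\E W(X_1)\\
&\ge\frac12\int_0^1\|a_t\|^2dt+w^*+\frac1N\E\Big\langle\widehat\Gamma,\int_0^1(a_t-a_t^\flat)\,dt\Big\rangle-CK^{-1/2}\\
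&=\frac12\int_0^1\|a_t-a_t^\flat\|^2dt+\frac12\int_0^1\|a_t^\flat\|^2dt+w^*-CK^{-1/2}.
\end{align*}
In the last step we used that $a-a^\flat$ is adapted. By \eqref{eq:flat} and Lemma~\ref{lem:onH}, with $\delta\le1/K$, we obtain $\int_0^1\|a_t-a_t^\flat\|^2dt\le CK^{-1/2}$.

By \eqref{eq:mu}, $\partial_\beta f^{\kappa,K}$ equals $N^{-1}\E\int_0^1\ip{(a_t)_0}{\mathbf 1}dt$, where $(a_t)_0$ is the component of $a_t$ along $z_0$. On both $G_n$ and $H_N$, this is asymptotically within $CK^{-1/4}$ of the same expression for $a^\flat$ on the tree. Since the ultrafilter was arbitrary, the theorem follows.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{th:main}]
By \eqref{eq:control}, \eqref{eq:kappa} and Theorem~\ref{th:alg},
\[
\liminf_nf_{G_n}(\beta)\ge v^{\kappa,K}(\beta)-d\kappa/4\ge\frsb(\beta)-d\kappa/2 .
\]
By Theorem~\ref{th:alg}, the hypothesis of Theorem~\ref{th:transfer} holds at every inverse temperature in $[0,\beta]$. The derivatives in that theorem are uniformly bounded, so we can integrate them using Fatou's lemma. Since $f_G(0)=\log2$ for every graph, \eqref{eq:kappa} gives
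\[
\limsup_nf_{G_n}(\beta)\le\limsup_N\E f_{H_N}(\beta)+C\beta K^{-1/4}+d\kappa/2 .
\]
Lemma~\ref{lem:FL}, with no noise increments, bounds the first term on the right by $\frsb(\beta)$. Let $K\to\infty$ and $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gs}]
For every graph, $0\le f_G(\beta)/\beta-N^{-1}\E\max_\sigma\ip g\bs\le(\log2)/\beta$. By Theorem~\ref{th:main}, the limit $e_d$ exists and is the limit of the ground state energies along every locally tree-like sequence. If the statement failed for some $\eta$, a sequence of counterexamples with girth tending to infinity would contradict this.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CIM} H.-B. Chen, V. Issa, and J.-C. Mourrat, \emph{Free energy of non-convex multi-species spin glasses with centered Ising spins}, arXiv preprint, 2025.
\bibitem{COP} A. Coja-Oghlan and W. Perkins, \emph{Spin systems on Bethe lattices}, Comm. Math. Phys. \textbf{372} (2019), 441--523.
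\bibitem{Con18} F. Concetti, \emph{The full replica symmetry breaking in the Ising spin glass on random regular graph}, J. Stat. Phys. \textbf{173} (2018), 1459--1483.
\bibitem{Con} F. Concetti, \emph{Properties of the full replica symmetry breaking free energy functional of the Ising spin glass on random regular graph}, arXiv preprint, August 2025.
\bibitem{DM} A. Dembo and A. Montanari, \emph{Ising models on locally tree-like graphs}, Ann. Appl. Probab. \textbf{20} (2010), 565--592.
\bibitem{DS} P. Diaconis and M. Shahshahani, \emph{Generating a random permutation with random transpositions}, Z. Wahrsch. Verw. Gebiete \textbf{57} (1981), 159--179.
\bibitem{EMS} A. El Alaoui, A. Montanari, and M. Sellke, \emph{Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree}, Random Structures Algorithms \textbf{63} (2023), 689--715.
\bibitem{ES} O. Enchev and D. W. Stroock, \emph{Rademacher's theorem for Wiener functionals}, Ann. Probab. \textbf{21} (1993), 25--33.
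\bibitem{FL} S. Franz and M. Leone, \emph{Replica bounds for optimization problems and diluted spin systems}, J. Stat. Phys. \textbf{111} (2003), 535--564.
\bibitem{Leh} J. Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{49} (2013), 885--899.
\bibitem{LO} M. Lelarge and M. Oulamara, \emph{Replica bounds by combinatorial interpolation for diluted spin systems}, J. Stat. Phys. \textbf{173} (2018), 917--940.
\bibitem{Lop} P. Lopatto, \emph{Full replica symmetry breaking in the Sherrington--Kirkpatrick model}, arXiv:2607.11756.
\bibitem{MMP} E. Marinari, J.-C. Mourrat, and G. Parisi, \emph{The Edwards--Anderson model in large dimension}, arXiv:2612.39737.
\bibitem{MP} M. M\'ezard and G. Parisi, \emph{The Bethe lattice spin glass revisited}, Eur. Phys. J. B \textbf{20} (2001), 217--233.
\bibitem{Mon} A. Montanari, \emph{Optimization of the Sherrington--Kirkpatrick Hamiltonian}, Proc. 60th IEEE FOCS (2019), 1417--1433.
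\bibitem{MR} A. Montanari and M. Ren, \emph{Free energy of Ising models under a spectral condition}, arXiv:2608.06500.
\bibitem{OAI} OpenAI, \emph{The M\'ezard--Parisi formula for diluted spin glasses}, preprint, github.com/openai/math, 2026.
\bibitem{OV} F. Otto and C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. \textbf{173} (2000), 361--400.
\bibitem{Pan} D. Panchenko, \emph{The M\'ezard--Parisi formula}, arXiv:2610.39545.
\bibitem{PT} D. Panchenko and M. Talagrand, \emph{Bounds for diluted mean-fields spin glass models}, Probab. Theory Related Fields \textbf{130} (2004), 319--336.
\bibitem{Win} A. Winter, \emph{Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints}, Comm. Math. Phys. \textbf{347} (2016), 291--313.
\end{thebibliography}
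\end{document}
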